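# HOW MUCH CAN A DENSITY ESTIMATOR GAIN BY BEING MADE BONA FIDE?

Claude

*Autonomous unpublished manuscript*

Gajek (1986) showed that projecting a density estimator onto the set of densities never increases its IMSE. We bound the possible decrease, for the unweighted IMSE on the $d$-dimensional torus and nonrandom smoothing parameters. For trigonometric series estimators with $O(n)$ terms and densities in a ball of $L_2$, no correction that is guaranteed never to increase the integrated squared error can reduce an IMSE $R$ below a constant multiple of $R^{(2d+4)/(d+4)}$. The exponent is sharp. The largest possible gain is a factor of order $n^{d/(2d+4)}$, and Gajek's correction attains it. For compactly supported kernels of order $r$ on the circle, with regularly decreasing bandwidths $b$, no such correction can create a rate $b^{2s}$ with $s<r-\frac12$. For even $r$ this threshold is exact: for a suitable one-sided kernel and a fixed density, projection gives the rate $n^{-2r/(2r+1)}$, while no uncorrected kernel estimator does better than $n^{-(2r-1)/(2r)}$.

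*Key words and phrases.* Bona fide density, orthogonal series estimation, kernel estimation, lower bounds, rates of convergence.

## 1. Introduction.

Series estimators and higher order kernel estimators of a density may take negative values. This defect can be removed without increasing the integrated mean square error (IMSE), so a corrected estimator converges at least as fast as the original. It is natural to ask whether it can converge faster, and how large the gain can be at a given sample size. The closest earlier results known to us are the following.

(1) Gajek (1986) proved that shifting an estimator downwards and truncating it at zero projects it onto the set of densities in a weighted $L_2$ space. The error is therefore not increased, for any sample and any density. His inequality (3) bounds the gain from below.

(2) Glad, Hjort and Ushakov (2003) treated the unweighted IMSE on the whole line. The correction is commonly used with series estimators [Efromovich (1999)] and with the sinc kernel [Glad, Hjort and Ushakov (2026)]. These results also bound the corrected IMSE only from above.

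(3) Hall and Murison (1993) showed that two simple ways of removing negative values from a kernel estimator leave its integrated squared error asymptotically unchanged. They assume a smooth density and impose conditions on its tails.

(4) For uncorrected linear estimators, Kerkyacharian and Picard (1993) showed that a power rate of convergence forces the density into the corresponding Besov space. Such a converse is not automatic after correction, since positivity can restore frequencies that have been discarded [see Donoho, Johnstone, Hoch and Stern (1992)].

We prove converses to Gajek's inequality on the torus, assuming only that the density is square integrable. The main bounds hold for every correction that shares the guarantee in (1). In one dimension the greatest gain for a trigonometric series estimator, over a ball of $L_2$, is a factor of order $n^{1/6}$. Nevertheless, no power rate is improved at a fixed density if the number of terms grows regularly. For kernels of finite order a power rate can be improved, by at most half a derivative.

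## 2. The main results.

Let $S=[0,1)^d$, with all functions extended periodically. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(S)$, and $\mathscr F^*$ for the set of densities in $L_2(S)$. Put $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. For $j\in\mathbb Z^d$ let $|j|=\max_i|j_i|$ and $e_j(x)=\exp(2\pi i\,j\cdot x)$. Denote by $T_m$ the orthogonal projection onto the span of the $e_j$ with $|j|\le m$.

The observations $X_1,\dots,X_n$ are independent with density $f\in\mathscr F^*$, whose Fourier coefficients are $\varphi_j$. A *kernel estimator* and its IMSE are

$$\hat f(x)=\frac1n\sum_{i=1}^n k(x-X_i),\qquad R(\hat f,f)=E\|\hat f-f\|^2,\tag{1}$$

where $k\in L_2(S)$ is nonrandom and $\int k=1$. Let $R_n(f)$ be the infimum of $R(\hat f,f)$ over all such $k$.

Denote by $\Pi$ the projection of $L_2(S)$ onto the closed convex set $\mathscr F^*$. It does not increase distances. Gajek's correction with unit weight is

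$$f^*=\Pi\hat f=(\hat f-\alpha)_+,$$

where $\alpha\ge0$ makes the integral equal to one. More generally, we call a random element $\tilde f$ of $L_2(S)$ a *safe correction* of $\hat f$ if, almost surely,

$$\|\tilde f-p\|\le\|\hat f-p\|\qquad\text{for all }p\in\mathscr F^*.\tag{2}$$

Examples are $f^*$, $\hat f_+$ and all iterates of Gajek's P-Algorithm. Any rule $y\mapsto\Gamma y$ that never increases the IMSE, whatever the estimator and the density, gives safe corrections, as one sees by applying it to constant estimators. We allow $\tilde f$ to depend on the whole sample, and even on $f$.

Fix an integer $\kappa\ge1$. We call (1) a *series estimator with cutoff* $m\ge1$ if $k=\sum w_je_j$, where

$$0\le w_j=w_{-j}\le1,\qquad w_j=1\ \text{ for }|j|\le m,\qquad w_j=0\ \text{ for }|j|>\kappa m.$$

The case $\kappa=1$ is the trigonometric estimator of Kronmal and Tarter (1968). Larger $\kappa$ admit flat-top weights like those of Politis and Romano (1999).

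**THEOREM 1.** *Let $\beta=d/(2d+4)$.*

(i) *Let $\hat f$ be a series estimator with $m^d\le n$, let $\tilde f$ be a safe correction of it, and let $\|f\|\le L$. Then, with $C$ depending only on $d$, $\kappa$ and $L$,*

$$R(\hat f,f)\le C\,R(\tilde f,f)^{1-\beta}\qquad\text{and}\qquad R(\hat f,f)\le C\,(n/m^d)^{\beta}R(\tilde f,f).\tag{3}$$

(ii) *There are $c,C>0$, depending only on $d$, with the following property. For every large $n$ there is a density $f$ with $\|f\|\le2$ for which the Kronmal–Tarter estimator with $m=1$ satisfies*

$$R(f^*,f)\le C/n,\qquad R(\hat f,f)\ge R_n(f)\ge c\,n^{\beta-1}.$$

(iii) *Let $\gamma_n\downarrow0$. For every $f$ in a dense $G_\delta$ subset of $\mathscr F^*$ there are infinitely many $n$ at which some Kronmal–Tarter estimator with $m^d\le n$ satisfies $R_n(f)>\gamma_nn^\beta R(f^*,f)$.*

(iv) *Let $\hat f_n$ be series estimators whose cutoffs satisfy $m_n\to\infty$, $m_n^d\le n$ and $\sup_n m_{2n}/m_n<\infty$, and let $\tilde f_n$ be safe corrections. For each $f\in\mathscr F^*$ there is $C$ such that, for all $n$,*

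$$R(\hat f_n,f)\le C\sum_{i\ge0}R(\tilde f_{2^in},f).$$

*In particular, $R(\tilde f_n,f)=O(n^{-\gamma})$ with $\gamma>0$ implies $R(\hat f_n,f)=O(n^{-\gamma})$.*

REMARK 1. By (ii), $\beta$ cannot be decreased in either inequality of (3). Moreover, the corrected estimator in (ii) beats every kernel estimator by a factor of order $n^\beta$, even one chosen with knowledge of $f$.

REMARK 2. For $d=1$ the density in (ii) is proportional to $(1-\cos2\pi x-\delta^2)_+$ with $\delta=n^{-1/6}$. It vanishes on an interval of length about $\delta$. A linear estimator needs about $1/\delta$ frequencies to reproduce this gap, whereas truncation recovers it from the first harmonic.

Now let $d=1$. Let $K$ be a bounded function supported in $[-1,1]$ and of *order* $r\ge2$: its integral is one, its moments of orders $1,\dots,r-1$ vanish, and its $r$th moment does not. Write $K_b(x)=b^{-1}K(x/b)$, periodized. Let $\hat f_n$ be (1) with $k=K_{b_n}$, where

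$$0<b_n\to0,\qquad nb_n\to\infty,\qquad \inf_n b_{n+1}/b_n>0.\tag{4}$$

The Peano kernel of $K$ is

$$\Lambda(x)=\frac1{(r-1)!}\left[\int K(u)(x-u)_+^{r-1}\,du-x_+^{r-1}\right].$$

It is continuous and supported in $[-1,1]$, and $\Lambda^{(r)}=K-\delta_0$, where $\delta_0$ is the unit mass at zero.

**THEOREM 2.** *Assume* (4), *and let $f\in\mathscr F^*$ and $s>0$.*

(i) *If $s<r-\frac12$, then for any safe corrections $\tilde f_n$,*

$$R(\tilde f_n,f)=O(b_n^{2s})\quad\text{implies}\quad R(\hat f_n,f)=O(b_n^{2s}).\tag{5}$$

(ii) *If $\Lambda$ does not change sign and $\Lambda(0)\ne0$, then* (5) *holds for $\tilde f_n=f_n^*$ and every $s$.*

(iii) *For each even $r$ there are a kernel of order $r$ supported in $[-1,0]$ and a density $f$ such that, with $b_n=n^{-1/(2r+1)}$,*

$$R(f_n^*,f)=O(n^{-2r/(2r+1)}),\qquad R(\hat f_n,f)\asymp b_n^{2r-1},\qquad R_n(f)\ge c\,n^{-(2r-1)/(2r)}.$$

*Thus* (5) *can fail for every $s\in(r-\frac12,r]$.*

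REMARK 3. For $r=2$ the kernel in (iii) is the familiar boundary kernel $4+6u$ on $[-1,0]$. Its correction attains $n^{-4/5}$ at a density for which all kernel estimators are limited to $n^{-3/4}$.

REMARK 4. Part (ii) covers all kernels of order $r\ge4$ with $r-2$ sign changes, such as the usual polynomial kernels [Müller (1984)]. To see this, let $\pi(u)=\prod(u-u_i)$, where the $u_i$ are the points of sign change, so that $K\pi$ has constant sign. Interpolating $(x-\cdot)_+^{r-1}$ at $0,0,u_1,\dots,u_{r-2}$ shows that $\Lambda(x)$ is a nonzero multiple of

$$\int K(u)\pi(u)u^2M_u(x)\,du,$$

where $M_u$ is the B-spline density with these knots and $u$. Hence $\Lambda$ has constant sign. Since $\int K(u)\pi(u)u\,du=0$, the kernel does not vanish a.e. on either half-line. Some $u_i$ is nonzero, and $M_u(0)>0$ when $uu_i<0$. Thus $\Lambda(0)\ne0$.

REMARK 5. We do not treat nonconstant weights, unbounded domains or data-driven smoothing. The endpoint $s=r-\frac12$ in Theorem 2(i) is left open.

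## 3. Proof of Theorem 1.

The first three lemmas concern any estimator (1) with bounded $k$ and are used again in Section 4. Replacing $\tilde f$ by $\Pi\tilde f$ preserves (2) and does not increase the IMSE, so we assume that $\tilde f\in\mathscr F^*$. Put

$$g=E\hat f=k*f,\qquad V=E\|\hat f-g\|^2,\qquad Q=\|k\|^2,\qquad \varepsilon=R(\tilde f,f)^{1/2},$$

$$a=\operatorname{ess\,sup}(\hat f-\tilde f),\qquad A=Ea.$$

Then $R(\hat f,f)=V+\|g-f\|^2$. For $\tilde f=f^*$ we have $a=\alpha$.

**LEMMA 1.** *Almost surely,*

$$0\le2a\le\|\hat f\|^2-\|\tilde f\|^2,\qquad \int|\hat f-\tilde f|\le2a,\qquad \|\hat f-\tilde f\|\le2\|\hat f_-\|+a.$$

PROOF. Condition (2) says that $2\langle\hat f-\tilde f,p\rangle\le\|\hat f\|^2-\|\tilde f\|^2$. Taking the supremum over $p$ gives the upper bound on $a$. Since $\int(\hat f-\tilde f)=0$, we have $a\ge0$ and $\int|\hat f-\tilde f|=2\int(\hat f-\tilde f)_+\le2a$.

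The function $z=\tilde f-\hat f+a$ is nonnegative, so

$$\|\tilde f-\hat f\|^2=\|\tilde f\|^2-\|\hat f\|^2+2a-2\langle\hat f,z\rangle\le2\langle\hat f_-,z\rangle\le2\|\hat f_-\|\bigl(\|\tilde f-\hat f\|+a\bigr).$$

This quadratic inequality implies the last assertion. □

**LEMMA 2.** *If $\|f\|\le L$, then*

$$2A\le E\|\hat f\|^2-\|f\|^2+2L\varepsilon=V+\|g\|^2-\|f\|^2+2L\varepsilon.\tag{6}$$

*If also $\sup|k|\le BQ$, $Q\le Bn$ and $Q\le BnV$, then, with $C_1$ depending only on $B$ and $L$,*

$$V^{1/2}\le C_1(\varepsilon+A).\tag{7}$$

PROOF. Inequality (6) follows from Lemma 1 and $\|\tilde f\|^2\ge\|f\|^2-2L\|\tilde f-f\|$.

Let $N=\hat f-g$. The formula for the fourth moment of a sample mean and Young's inequality give

$$E\int N^4\le\frac3{n^2}\|k^2*f\|^2+\frac{16}{n^3}\int k^4\le\frac{3L^2Q^2}{n^2}+\frac{16B^2Q^3}{n^3}\le CV^2.$$

By Hölder's inequality, $V\le(E\int|N|)^{2/3}(E\int N^4)^{1/3}$. Hence $V^{1/2}\le CE\int|N|$. Finally, Lemma 1 yields

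$$E\int|N|\le2E\int|\hat f-f|\le4A+2\varepsilon.\qquad\square$$

The next lemma rests on the fact that the low frequencies of a nonnegative function control its higher ones. This device is due to Wiener; see Shapiro (1975).

**LEMMA 3.** *For all integers $m\ge0$ and $t\ge1$, with $C$ depending only on $d$,*

$$\|T_{t(m+1)}g_-\|+\|T_{t(m+1)}(g-f)\|\le Ct^{d/2}\bigl(\varepsilon+A+\|T_m(g-f)\|\bigr).$$

PROOF. Let $v=E\tilde f-g+A$. Then $v\ge0$ and $v\ge-g$, so $v\ge g_-$. Also

$$g-f=(E\tilde f-f)+A-v,\qquad\|E\tilde f-f\|\le\varepsilon.\tag{8}$$

In particular, $\|T_mv\|\le\varepsilon+A+\|T_m(g-f)\|$.

Let $\Phi_m\ge0$ be the Fejér kernel, with coefficients $\lambda_j=\prod_i(1-|j_i|/(m+1))_+$. Suppose that $0\le\mu\le v$ and that $\mu$ has Fourier coefficients $\mu_j$. For every $l\in\mathbb Z^d$,

$$\sum_j\lambda_{j-l}|\mu_j|^2=\iint(\Phi_me_l)(x-y)\mu(x)\mu(y)\,dx\,dy\le\langle\Phi_m*v,v\rangle\le\|T_mv\|^2.$$

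Sum over $l\in(m+1)\{-t,\dots,t\}^d$. For $|j|\le t(m+1)$ the weights $\lambda_{j-l}$ add up to one, so

$$\|T_{t(m+1)}\mu\|^2\le(2t+1)^d\|T_mv\|^2.$$

Apply this to $\mu=g_-$ and to $\mu=v$, and use (8). □

**LEMMA 4.** *Under the assumptions of Theorem* 1(i), *$V\asymp m^d/n$ and $V^{1/2}+A\le C\varepsilon$, with constants depending only on $d$, $\kappa$ and $L$.*

PROOF. For $j\ne0$ and a suitable real $u$,

$$1-|\varphi_j|=\int[1-\cos2\pi(j\cdot x-u)]f(x)\,dx.$$

The set where $j\cdot x-u$ is within $1/(8L^2)$ of an integer has measure $1/(4L^2)$. By the Schwarz inequality its probability is at most $\frac12$. Thus $1-|\varphi_j|\ge c$, and

$$nV=\sum w_j^2(1-|\varphi_j|^2)\asymp m^d\asymp Q\asymp\sup|k|.$$

So (7) holds, and it suffices to show that

$$A\le V^{1/2}/(2C_1)+C\varepsilon.\tag{9}$$

If $V^{1/2}\le1/C_1$, this follows from (6), because $\|g\|\le\|f\|$.

Otherwise take $\theta\in(0,1)$ and $M=\lceil d\kappa m/\theta\rceil$, and consider the random density $p=n^{-1}\sum_i\Phi_M(\cdot-X_i)$. The coefficients of $\Phi_M$ are at least $1-\theta$ wherever $w_j\neq0$, and $w_j\ge w_j^2$. Hence $\langle\hat f,p\rangle\ge(1-\theta)\|\hat f\|^2$. Moreover,

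$$E\langle f,p\rangle\le\|f\|^2,\qquad E\|p\|^2\le L^2+(2M+1)^d/n\le C_\theta^2.$$

Since $a\ge\langle\hat f-\tilde f,p\rangle$, it follows that

$$A\ge(1-\theta)E\|\hat f\|^2-\|f\|^2-C_\theta\varepsilon.$$

Subtracting this from (6) gives $A\le\theta E\|\hat f\|^2+(C_\theta+2L)\varepsilon$. As $E\|\hat f\|^2\le V+L^2$ is bounded, we can fix $\theta$ so that the first term is at most $1/(2C_1^2)<V^{1/2}/(2C_1)$. This proves (9). □

We now prove (i). For a series estimator $T_m(g-f)=0$, so Lemmas 3 and 4 give

$$\|T_{tm}g_-\|+\|T_{tm}(g-f)\|\le Ct^{d/2}\varepsilon,\qquad t=1,2,\dots.\tag{10}$$

The function $g$ is a trigonometric polynomial of degree at most $\kappa m$ with $\|g\|\le L$. Its negative part is Lipschitz, and $\nabla g_-=-1_{\{g<0\}}\nabla g$ a.e. Integration by parts yields

$$\|\nabla g_-\|^2=-\int\nabla g_-\cdot\nabla g=\langle g_-,\Delta g\rangle=\langle T_{\kappa m}g_-,\Delta g\rangle\le Cm^2\varepsilon.$$

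We split the spectrum as in the proof of Nash's (1958) inequality:

$$\|g_-\|^2\le\|T_{tm}g_-\|^2+(2\pi tm)^{-2}\|\nabla g_-\|^2\le C(t^d\varepsilon^2+t^{-2}\varepsilon).$$

By Lemma 4 and (2), $0<\varepsilon^2\le V+L^2\le C$. Taking $t=\lceil\varepsilon^{-1/(d+2)}\rceil$ therefore gives

$$\|g_-\|^2\le C\varepsilon^{(d+4)/(d+2)}=C\varepsilon^{2(1-\beta)}.$$

On the other hand, Lemma 1 and the bound $\|\hat f_--g_-\|\le\|\hat f-g\|$ imply

$$\|g-f\|\le E\|\hat f-f\|\le\varepsilon+A+2V^{1/2}+2\|g_-\|.$$

Together with Lemma 4, this proves the first inequality of (3). The second follows because $\varepsilon^2\ge cm^d/n$.

To prove (iv), attach the index $n$ to $g$ and $\varepsilon$, and fix an integer $t\ge\kappa$ with $\kappa m_{2n}\le tm_n$ for all $n$. If $|j|>\kappa m_n$, the $j$th coefficient of $g_n-f$ is $-\varphi_j$. Hence (10) gives

$$\|g_n-f\|^2\le C\varepsilon_n^2+\sum_{|j|>\kappa m_n}|\varphi_j|^2,\qquad\sum_{\kappa m_n<|j|\le\kappa m_{2n}}|\varphi_j|^2\le C\varepsilon_n^2.$$

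Since $m_n\to\infty$, the ranges of the last sum for the sample sizes $n,2n,4n,\dots$ cover all $|j|>\kappa m_n$. This bounds the squared bias, and Lemma 4 bounds the variance.

For the examples we use a bound of the type found by Watson and Leadbetter (1963). If the $j$th coefficient of $k$ is $w$, that frequency contributes

$$|w|^2(1-|\varphi_j|^2)/n+|1-w|^2|\varphi_j|^2$$

to the IMSE. As $|w|^2+|1-w|^2\ge\frac12$,

$$R_n(f)\ge W_n(f):=\frac12\sum_j\min\{|\varphi_j|^2,(1-|\varphi_j|^2)/n\}.\tag{11}$$

We also note that if $q\in L_2(S)$ satisfies $q_+=f$, then $\Pi q=f$. Indeed, $q_+$ is the nearest nonnegative function to $q$. Consequently

$$R(f^*,f)\le E\|\hat f-q\|^2=V+\|g-q\|^2\qquad\text{whenever }q_+=f.\tag{12}$$

**LEMMA 5.** *Let $p\in\mathscr F^*$ be a trigonometric polynomial of degree $m$ with a single zero, at which its Hessian is positive definite. Let $\delta=n^{-1/(2d+4)}$, and let $p_n$ be the density proportional to $(p-\delta^2)_+$. Then $p_n\to p$ in $L_2$. For large $n$, the Kronmal–Tarter estimator with cutoff $m$ satisfies $R(f^*,p_n)\le C/n$, while $W_n(p_n)\ge cn^{\beta-1}$. The constants depend only on $p$.*

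PROOF. Let $Z=\int(p-\delta^2)_+$. Clearly $Z\to1$ and $p_n\to p$. Put $q=(p-\delta^2)/Z$ and $\nu=q_-$, so that $p_n=q_+=q+\nu$.

The function $p$ is comparable to the squared distance from its zero. Hence $\nu$ is supported in a ball of radius $C\delta$, and $\int\nu\asymp\delta^{d+2}=n^{-1/2}$. Since $g-q=T_m\nu$ has norm at most $(2m+1)^{d/2}\int\nu$, the first bound follows from (12).

For $m<|j|\le c/\delta$, the $j$th coefficient of $p_n$ equals that of $\nu$. If $c$ is small, its modulus lies between $\frac12\int\nu$ and $\int\nu$. Each such $j$ contributes at least a constant multiple of $1/n$ to (11), and their number is of order $\delta^{-d}=n^\beta$. □

Part (ii) follows by taking $p(x)=1-d^{-1}\sum_i\cos2\pi x_i$, for which $\|p\|^2\le\frac32$.

For (iii), let $U_N$ be the set of $f\in\mathscr F^*$ such that $W_n(f)>\gamma_nn^\beta R(f^*,f)$ for some $n\ge N$ and some Kronmal–Tarter cutoff $m$ with $m^d\le n$. The function $W_n$ is lower semicontinuous. For fixed $n$ and $m$, the function $f\mapsto R(f^*,f)$ is continuous, because $f^*$ is uniformly bounded and the law of the sample is continuous in total variation. So $U_N$ is open. By Lemma 5, its closure contains every polynomial $p$ of the kind considered there.

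These polynomials are dense in $\mathscr F^*$. Indeed, approximate a given density by a smooth positive one. Multiply this by a smooth $[0,1]$-valued function that equals one outside a small ball and has a single, nondegenerate zero. Approximate the product in $C^2$ by a trigonometric polynomial, subtract the minimum of the polynomial, and normalize. Baire's theorem now shows that $\bigcap_NU_N$ is a dense $G_\delta$, which proves (iii). □

## 4. Proof of Theorem 2.

Constants may now depend on $f$, $K$, $s$ and the sequences involved. Write $b=b_n$ and $H(\xi)=\int K(u)e^{-2\pi i\xi u}\,du$, so that $g$ has coefficients $H(bj)\varphi_j$. We have $|H(\xi)-1|\le C\min(1,|\xi|^r)$, and there is $\xi_0>0$ such that $|H(\xi)|\le\frac12$ for $|\xi|\ge\xi_0$. Define

$$\omega(y)^2=\sum_j\min(1,|yj|^{2r})|\varphi_j|^2,\qquad\Theta(b)=\sum_{|j|<\xi_0/b}|bj|^r|\varphi_j|^2.$$

Then $\|g-f\|\le C\omega(b)$ and $\|g\|^2-\|f\|^2\le C\Theta(b)$.

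Since $nV=Q-\|g\|^2\asymp1/b$, Lemma 2 applies for large $n$. As $V\to0$, inequalities (6) and (7) combine to give

$$V^{1/2}+A\le C(\varepsilon+\Theta(b)).\tag{13}$$

By (4), there is $c_0>0$ such that for every small $y$ some $b_n$ lies in $[c_0y,y]$. The corresponding $n$ tends to infinity as $y\to0$.

We first prove (i). Suppose that $\varepsilon=O(b^s)$, and put

$$D_i^2=\sum_{2^i\le|j|<2^{i+1}}|\varphi_j|^2,\qquad M_i=\max_{0\le u<i}2^{us}D_u.$$

For large $i$, choose $n$ with $\xi_0\le2^ib\le\xi_0/c_0$. Then $D_i\le2\|T_{2^{i+1}}(g-f)\|$. For $1\le l\le i$, apply Lemma 3 with $m+1=2^{i-l}$ and $t=2^{l+1}$. Using (13), we get

$$D_i\le C2^{l/2}\Bigl(2^{-is}+\sum_{u<i}2^{r(u-i)}D_u^2+\sum_{u<i-l}2^{r(u-i)}D_u\Bigr),$$

where $C$ does not depend on $i$ or $l$. Therefore

$$2^{is}D_i\le C2^{l/2}+CM_i\Bigl(2^{l/2}\sum_{u<i}2^{(r-s)(u-i)}D_u+2^{-l(r-s-1/2)}\Bigr).$$

Because $s<r-\frac12$, we can fix $l$ so that $C2^{-l(r-s-1/2)}\le\frac14$. The remaining sum tends to zero as $i\to\infty$, since $D_u\to0$. Hence $2^{is}D_i\le C'+M_i/2$ for all large $i$, and so

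$$D_i=O(2^{-is}).\tag{14}$$

Summing over dyadic blocks gives $\omega(y)=O(y^s)$ and $\Theta(b)=O(b^s)$. By (13), $V=O(b^{2s})$, and (i) follows.

For (ii) we need one more lemma. Write $G_by=K_b*y-y$ for a function $y$ on $S$.

**LEMMA 6.** *Suppose that $\Lambda$ does not change sign, that $\Lambda(0)\ne0$, and that $\omega(y)=O(y)$. If $\sigma\ge1$ and $\|(K_b*f)_+-f\|=O(b^\sigma)$ along $b=b_n$, then $\omega(y)=O(y^\sigma)$.*

PROOF. Put $z_b=(K_b*f)_+-f$. Considering the two possible signs of $K_b*f$, we see that

$$G_bf=z_b-(K_b*f)_-,\qquad\min(f,|G_bf|)\le|z_b|.\tag{15}$$

Fix $\theta\in(0,1)$. Constants below depend on $\theta$ only where indicated. Take $b$ small from the sequence $(b_n)$, and take $\eta\in[c_0\theta^2b,\theta^2b]$ from the same sequence. Let $F=\Lambda_\eta*f/\int\Lambda$, where $\Lambda_\eta$ is scaled like $K_\eta$. By (15),

$$F^{(r)}=\frac{G_\eta f}{\eta^r\int\Lambda}=\lambda+\zeta,$$

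where $\lambda$ has constant sign and $b^r\|\zeta\|\le C_\theta b^\sigma$. Also $G_bF=b^r\Lambda_b*(\lambda+\zeta)$.

Choose $\rho>0$ such that $|\Lambda|\ge c>0$ on $[-\rho,\rho]$, and let $\tau\in[\rho b/(2r),\rho b/r]$. The $r$th forward difference with step $\tau$ satisfies

$$|\Delta_\tau^rF(x)|\le\tau^{r-1}\int_x^{x+r\tau}(|\lambda|+|\zeta|).$$

Since neither $\Lambda$ nor $\lambda$ changes sign,

$$\tau^{r-1}\int_x^{x+r\tau}|\lambda|\le Cb^r\,|\Lambda_b*\lambda(x+i\tau)|,\qquad i=0,\dots,r.$$

Next, the squared norms of $\Delta_\tau^r(f-F)$ and $G_b(f-F)$ are at most

$$C\sum_j\min(1,|bj|^{2r})\min(1,|\eta j|^2)|\varphi_j|^2\le C\bigl(\theta^2\omega(b)^2+\omega(\theta b)^2\bigr),$$

as one sees by splitting the sum at $|j|=1/(\theta b)$. Combining these estimates gives

$$|\Delta_\tau^rf(x)|\le C|G_bf(x+i\tau)|+Y(x),\qquad i=0,\dots,r,$$

where $Y\ge0$ and $\|Y\|\le C_\theta b^\sigma+C\theta\omega(b)+C\omega(\theta b)$.

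We also have $|\Delta_\tau^rf(x)|\le2^r\max_if(x+i\tau)$. Using the index $i$ that attains this maximum, and then (15), we obtain

$$|\Delta_\tau^rf(x)|\le C\sum_{i=0}^r|z_b(x+i\tau)|+Y(x).$$

The average of $\|\Delta_\tau^rf\|^2=\sum_j|2\sin\pi j\tau|^{2r}|\varphi_j|^2$ over the range of $\tau$ is at least $c\,\omega(b)^2$. Hence

$$\omega(b)\le C_\theta b^\sigma+C\theta\omega(b)+C\omega(\theta b).$$

For small $\theta$ the middle term can be absorbed on the left. The function $\omega$ is nondecreasing, and $\omega(y)\le c_0^{-r}\omega(c_0y)$. Thus, for all small $y$,

$$\omega(y)\le C_\theta y^\sigma+C_2\,\omega(\theta y),$$

with $C_2$ independent of $\theta$. Fix $\theta$ with $C_2\theta<1$ and iterate. The remainder $C_2^i\omega(\theta^iy)$ tends to zero because $\omega(y)=O(y)$, and $\sum_i(C_2\theta^\sigma)^i$ converges. □

Now we prove (ii). By (i) we may assume that $\varepsilon=O(b^s)$ with $s\ge r-\frac12$. Then (14) holds with exponent $r-\frac34$, which exceeds both $1$ and $r/2$. So $\omega(y)=O(y)$ and $\Theta(b)=O(b^r)$.

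Put $\sigma=\min(s,r)$. By (13), $V^{1/2}+A=O(b^\sigma)$. Since $0\le\hat f_+-f^*\le\alpha$,

$$\|g_+-f\|\le V^{1/2}+A+\varepsilon=O(b^\sigma).$$

Lemma 6 gives $\omega(y)=O(y^\sigma)$, which settles the case $s\le r$.

If $s>r$, then $\omega(y)=O(y^r)$. Hence $f^{(r)}\in L_2$, and $b^{-r}(g-f)\to(\int\Lambda)f^{(r)}$ in $L_2$. The function $f^*-\hat f+\alpha$ vanishes wherever $f^*>0$, and $\int(f-f^*)=0$. So the function $v\ge0$ in (8) satisfies

$$\int fv=E\langle f-f^*,f^*-\hat f\rangle\le\varepsilon R(\hat f,f)^{1/2}=o(b^r).$$

By (8), $\int f\,|g-f-A|=o(b^r)$. It follows that $f^{(r)}$ is a.e. constant on $\{f>0\}$.

The derivative of an absolutely continuous function vanishes a.e. on the zero set of that function. Applying this $r$ times gives $f^{(r)}=0$ a.e. on $\{f=0\}$. Since $\int f^{(r)}=0$, the constant is zero and $f\equiv1$. In that case $g=f$ and $\Theta=0$, so (13) yields $R(\hat f_n,f)=V=O(b^{2s})$. This proves (ii).

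Finally we prove (iii). Define

$$\Lambda(x)=x^{r-1}(1+x)^r/(r-1)!\quad\text{on }[-1,0],\qquad\Lambda=0\quad\text{elsewhere}.$$

Let $K$ be the ordinary $r$th derivative of $\Lambda$ on $(-1,0)$, and zero elsewhere. Among the derivatives of $\Lambda$ of order below $r$, the only jump is that of $\Lambda^{(r-1)}$ at zero, and it equals $-1$. Thus $\Lambda^{(r)}=K-\delta_0$. Since $r$ is even, $\Lambda\le0$ and $\int\Lambda\ne0$. So $K$ has order $r$ and Peano kernel $\Lambda$.

Let $f$ be the density on $[0,1)$ proportional to $x^{r-1}\chi(x)$, where $\chi\ge0$ is smooth, equals one near zero, and vanishes on $[\frac12,1)$. On the circle, $f^{(r)}=c_1\delta_0+\psi$ with $c_1>0$ and $\psi$ smooth. Therefore

$$g=q+b^r\Lambda_b*\psi,\qquad q=f+c_1b^r\Lambda_b.$$

The function $\Lambda_b$ is nonpositive and, for $b\le\frac12$, is supported where $f=0$. Hence $q_+=f$, and (12) gives

$$R(f_n^*,f)=O\bigl((nb)^{-1}+b^{2r}\bigr)=O(n^{-2r/(2r+1)}).$$

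In contrast, $\|q-f\|^2\asymp b^{2r-1}$, so $R(\hat f_n,f)\asymp b^{2r-1}$. Lastly, $|\varphi_j|\sim c_1(2\pi|j|)^{-r}$ as $|j|\to\infty$. The number of terms of order $1/n$ in (11) is therefore at least a constant multiple of $n^{1/(2r)}$, which gives the bound on $R_n(f)$. □
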